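# Partial Order Constraints in Multinomial Processing Tree Models of Polynomial Size: An Extension of Klauer, Singmann, and Kellen (2015)

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear order on the probabilities of $k$ outcomes can be expressed by an unconstrained multinomial processing tree (MPT) with $k(k+1)/2$ branches (Klauer, Singmann, & Kellen, 2015). The known extension to partial orders lists the vertices of a polytope and can require exponentially many branches. We show that every partial order is expressed exactly by a tree with at most $9k^{10}$ branches. The tree has redundant parameters, and identifiability cannot be retained: For the constraint that one given outcome is the most probable, every identified tree has at least $(3/2)^{k-1}$ branches. For general linear inequalities, we obtain trees of quasi-polynomial size under two conditions on the polytope. We also give comparisons between sums of probabilities for which every tree is exponentially large. The two-high-threshold model for confidence ratings serves as an illustration.

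KEYWORDS: Multinomial processing tree models, partial orders, inequality constraints, tree size, identifiability

---

Multinomial processing tree (MPT) models explain categorical responses by sequences of latent events (Batchelder & Riefer, 1999). A familiar example is the two-high-threshold model (2HTM) for confidence ratings (Bröder, Kellen, Schütz, & Rohrmeier, 2013). In this model, a test item is either detected or not, and the resulting state determines a distribution over confidence levels. One may wish to assume that the lowest level is the most likely one when detection fails, without ranking the other levels. This is a partial order on probabilities that sum to one. Another example is a contingency table whose cell probabilities decrease along both rows and columns.

Formally, an MPT is a finite rooted tree whose terminal nodes are labeled by outcomes. The links leaving any other node carry either fixed probabilities or the components of a freely varying probability vector. The same vector may be used at several nodes. A *branch* is a path from the root to a terminal node. Nodes can be split to give an equivalent binary tree with the same number of branches (Hu & Batchelder, 1994). The parameters of a binary tree range over a cube $[0,1]^S$, and each branch probability has the form

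$$c\prod_{s=1}^S\theta_s^{u_s}(1-\theta_s)^{v_s},\tag{1}$$

with a constant $c\ge0$ and non-negative integers $u_s,v_s$. A tree *represents* a set $K$ if its possible outcome distributions are exactly the members of $K$.

Knapp and Batchelder (2004) expressed linear orders on independent parameters by unconstrained trees. Klauer et al. (2015) did so for a linear order on $k$ probabilities that sum to one. For a partial order, they proposed a mixture of all vertices of the polytope of admissible distributions. Vertex representations are also used in Bayesian analyses of inequality constraints (Heck & Davis-Stober, 2019). Their drawback is their size: The $k-1$ inequalities of the confidence example already produce $2^{k-1}$ vertices. Fernando and Ueno (2023) proved that every polytope is a polynomial image of a ball of the same dimension, but this does not provide a small probability tree.

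Here, we show that a polynomial number of branches suffices for every partial order. To our knowledge, no subexponential bound was previously available. The idea is to let the parameters describe a vertex and to let each branch check only a small part of that description. The difficulty is that the order must also hold, exactly, when the description is incorrect. A similar requirement defines local proof systems in complexity theory (Beyersdorff et al., 2013).

The next section gives the construction. We then examine how far it extends and where exponential size becomes necessary. Finally, we return to the 2HTM.

## Partial Orders on Multinomial Probabilities

Consider a node with $k\ge2$ links, which have probabilities $\eta_1,\dots,\eta_k$ and lead to outcomes $A_1,\dots,A_k$. Let $\succeq$ be a partial order on $[k]=\{1,\dots,k\}$. Let $K$ be the set of distributions $\boldsymbol\eta$ with $\eta_i\ge\eta_j$ whenever $i\succeq j$.

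A tree that represents $K$ can be substituted for every occurrence of the node in a larger model, with the same parameters in all copies. As in Klauer et al. (2015), this gives an unconstrained model that is statistically equivalent to the constrained one.

A set $U\subseteq[k]$ is an *upper set* if $j\in U$ and $i\succeq j$ imply $i\in U$. We write $\mathbf 1_U$ for the indicator vector of $U$. Let $h_j$ be the number of elements in a longest chain with top element $j$, and let $h=\max_jh_j\le k$. The distribution $\mathbf p$ with $p_j=h_j/\sum_l h_l$ satisfies

$$p_i-p_j\ge\frac1{hk}\qquad\text{whenever }i\succ j.\tag{2}$$

Two lemmas prepare the construction. The first lets us describe trees by procedures. A *procedure* makes finitely many random choices with fixed probabilities, inspects variables with finite ranges, and ends in an outcome. To unfold it into a tree, give each variable its own parameter vector. The first inspection of a variable on a branch is a node labeled by that vector. Later inspections on the same branch reuse the value and create no node.

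**Lemma 1:** Let $\mathbf f(z)$ be the outcome distribution of a procedure when its variables have the fixed values $z$. Every outcome distribution of the unfolded tree is a mixture of the $\mathbf f(z)$, and every $\mathbf f(z)$ is attained.

**Proof of Lemma 1.** Draw all variables in advance, independently, from their parameter vectors. No variable labels two nodes of one branch, so each branch has the same probability as in the tree. This gives the mixture. Parameter vectors concentrated on $z$ give $\mathbf f(z)$. ∎

For a permutation $\pi$ of $[k]$ and $i\in U\subseteq[k]$, let $\pi^U(i)$ be the first member of $U$ in the sequence $\pi(i),\pi(\pi(i)),\dots$. Thus $\pi^U$ is the permutation of $U$ obtained by deleting all other elements from the cycles of $\pi$. The second lemma adapts the random construction of approximately min-wise independent permutations by Broder, Charikar, Frieze, and Mitzenmacher (2000).

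**Lemma 2:** Let $N=8h^2k^3$. There are permutations $\pi_1,\dots,\pi_N$ of $[k]$ such that, for all $B\subseteq U\subseteq[k]$ and $j\in U$,

$$\left|\frac{\#\{n:j\in\pi_n^U(B)\}}{N}-\frac{|B|}{|U|}\right|\le\frac1{2hk}.\tag{3}$$

Independent uniform permutations have this property with probability at least $1-9^{-k}$.

**Proof of Lemma 2.** Deleting a given element from the cycles of a permutation of $l$ elements is an $l$-to-one map onto the permutations of the remaining elements. Hence $\pi^U$ is uniform if $\pi$ is uniform, and $j\in\pi^U(B)$ has probability $|B|/|U|$. By Hoeffding's (1963) inequality, (3) fails for a given triple $(B,U,j)$ with probability at most $2\exp[-2N/(2hk)^2]=2e^{-4k}$. There are at most $k3^k$ triples, and $2k3^ke^{-4k}\le(6/e^4)^k<9^{-k}$. ∎

Fix such permutations, and let $\sigma$ be the cycle $1\to2\to\dots\to k\to1$. The tree $T$ has a root with free link probabilities $\lambda_1,\dots,\lambda_k$. Link $m$ leads to a subtree $T_m$ with its own variables

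$$x_1,\dots,x_k\in\{0,1\},\qquad a_1,\dots,a_m\in[k],$$

where we set $a_{m+1}=a_1$. The $x_j$ determine the upper set

$$U=\{i:\ x_j=1\text{ for some }j\preceq i\}.$$

The $a_r$ are intended to list $U$ in cyclic order. The subtree $T_m$ is the unfolding of the following procedure.

1. Choose a position $r\in[m]$ uniformly. Inspect $i=a_r$ and then $x_i$.
2. If $x_i=1$, find $\sigma^U(i)$ and inspect $a_{r+1}$. Call $r$ *good* if $x_i=1$ and $a_{r+1}=\sigma^U(i)$. Otherwise call it *bad*.
3. If $r$ is bad, draw the outcome from $\mathbf p$.
4. If $r$ is good, choose $n\in[N]$ uniformly, find $j=\pi_n^U(i)$, and end in $A_j$.

To find $\pi^U(i)$ in Steps 2 and 4, go through $j=\pi(i),\pi(\pi(i)),\dots$. For each $j$, inspect the $x_l$ with $l\preceq j$ one at a time. Stop and return the current $j$ as soon as a value 1 is seen.

The main result consists of two theorems.

**Theorem 1:** For every partial order, the tree $T$ has at most $9h^2k^8\le9k^{10}$ branches and at most $k^3$ free parameters. For all parameter values, $P(A_i)\ge P(A_j)$ whenever $i\succeq j$.

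Thus the tree is small and produces no distribution outside $K$. The second theorem says that it omits none.

**Theorem 2:** For every $\boldsymbol\eta\in K$, there are parameter values of $T$ such that $P(A_j)=\eta_j$ for $j=1,\dots,k$.

**Proof of Theorem 1.** We first count branches. A search for $\pi^U(i)$ ends at the first value 1, and $x_i=1$ is known when it starts. It is therefore a chain of at most $k-1$ new binary nodes and has at most $k$ exits.

Fix $m$, $r$, and $a_r=i$. The value $x_i=0$ leads to $k$ branches. If $x_i=1$, each exit of the first search is followed by at most $k-1$ wrong values of $a_{r+1}$, with $k$ branches each, and at most one right value, with at most $Nk$ branches. This gives at most

$$k+k[(k-1)k+Nk]\le k^2(N+k)$$

branches. There are at most $k^3$ triples $(m,r,i)$, so $T$ has at most $k^5(N+k)\le9h^2k^8$ branches. The number of free parameters is at most $(k-1)+k^2+(k-1)k(k+1)/2\le k^3$.

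We turn to the order. Because $K$ is convex, Lemma 1 reduces the claim to the outcome distribution $\mathbf f$ of one subtree $T_m$ at fixed values of its variables. Let $b$ be the number of bad positions. If $b=m$, then $\mathbf f=\mathbf p\in K$. Assume $b<m$, so that $U$ is not empty.

Let $g_i$ be the number of good positions $r$ with $a_r=i$. The vector $\mathbf g$ is supported on $U$. On vectors supported on $U$, define the linear map $Q$ by

$$Q\mathbf 1_{\{i\}}=\frac1N\sum_{n=1}^N\mathbf 1_{\{\pi_n^U(i)\}}.$$

Steps 3 and 4 give

$$m\mathbf f=b\,\mathbf p+Q\mathbf g.\tag{4}$$

We claim that there are an integer $c\ge0$ and possibly empty sets $B_1,\dots,B_b\subseteq U$ with

$$\mathbf g=c\,\mathbf 1_U+\mathbf 1_{B_1}+\dots+\mathbf 1_{B_b}.\tag{5}$$

Note that $\sigma^U$ is a single cycle through $U$. If $b=0$, then $a_1,\dots,a_m,a_1$ is a closed walk along this cycle. It consists of complete rounds, so $\mathbf g=c\mathbf 1_U$. If $b>0$, the bad positions divide the good ones into at most $b$ cyclically consecutive runs. Within a run, the $a_r$ follow the cycle $\sigma^U$. Each run therefore contributes some complete rounds and at most one incomplete round, and the latter contributes the indicator of a subset of $U$. This proves (5).

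Each $\pi_n^U$ permutes $U$, so $Q\mathbf 1_U=\mathbf 1_U$. Furthermore, $(Q\mathbf 1_B)_j$ is the first fraction in (3). Any two coordinates of $Q\mathbf 1_B$ within $U$ thus differ by at most $1/(hk)$. By (5),

$$|(Q\mathbf g)_i-(Q\mathbf g)_j|\le\frac b{hk}\qquad\text{for }i,j\in U.\tag{6}$$

Now let $i\succ j$. If $j\notin U$, then $(Q\mathbf g)_j=0$, and $f_i\ge f_j$ follows from (2) and (4). If $j\in U$, then $i\in U$ as well, and (2), (4), and (6) yield

$$m(f_i-f_j)\ge\frac b{hk}-\frac b{hk}=0.\qquad∎$$

**Proof of Theorem 2.** Arrange the indices as $j_1,\dots,j_k$ by decreasing $\eta_j$, breaking ties by decreasing $h_j$. If $i\succ j$, then $i$ precedes $j$. Hence $U_m=\{j_1,\dots,j_m\}$ is an upper set for each $m$.

In $T_m$, set $\mathbf x=\mathbf 1_{U_m}$, and let $a_1<\dots<a_m$ be the elements of $U_m$. Then $U=U_m$ and every position is good. By (4), the outcome distribution of $T_m$ is $\mathbf 1_{U_m}/m$.

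At the root, use the weights of Klauer et al. (2015, Equation 1):

$$\lambda_m=m(\eta_{j_m}-\eta_{j_{m+1}}),\qquad\text{where }\eta_{j_{k+1}}=0.$$

These are non-negative. Telescoping gives $\sum_m\lambda_m=1$ and $\sum_m\lambda_m\mathbf 1_{U_m}/m=\boldsymbol\eta$. ∎

## Extensions

This section treats independent parameters, lower bounds for partial orders, general linear inequalities, and orders that link several nodes.

**Partial orders on independent parameters.** The setting of Knapp and Batchelder (2004) is easier, because the ordered parameters $\theta_1,\dots,\theta_k\in[0,1]$ need not sum to one. For any partial order, replace $\theta_i$ by

$$\sum_{m=0}^k\lambda_m\Big[1-\prod_{l\preceq i}(1-\xi_{lm})\Big],$$

with a free probability vector $\boldsymbol\lambda$ and free $\xi_{lm}\in[0,1]$. This is a subtree with at most $(k+1)^2$ branches, and each bracket respects the order. To attain given ordered values, sort them as in the proof of Theorem 2. Let $\xi_{lm}$ indicate whether $l\in U_m$, with $U_0=\emptyset$, and put $\lambda_m=\theta_{j_m}-\theta_{j_{m+1}}$, with $\theta_{j_0}=1$ and $\theta_{j_{k+1}}=0$.

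**A lower bound for partial orders.** The exponent 10 in Theorem 1 cannot be replaced by any number below 2. Divide $[k]$ into two halves. Every set of relations from the first half to the second defines a partial order, which gives $2^{\lfloor k^2/4\rfloor}$ orders. The supports of the distributions in $K$ are the non-empty upper sets, and these determine the order.

Remove the links with fixed probability zero from a binary tree. Its possible supports then depend only on its shape, its terminal labels, and which parameter, if any, labels each node. For trees with at most $L$ branches, there are at most $4^Lk^LL^L$ such descriptions. If $L$ branches suffice for all orders, then $(4kL)^L\ge2^{\lfloor k^2/4\rfloor}$, and so $L=\Omega(k^2/\log k)$.

**Identified trees.** Call a binary tree *identified* if distinct points of the open cube $(0,1)^S$ give distinct outcome distributions. Consider the *modal order*

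$$\eta_1\ge\eta_j,\qquad j=2,\dots,k.\tag{7}$$

An identified tree for (7) exists. Draw independent binary variables $x_2,\dots,x_k$ with success probabilities $\theta_2,\dots,\theta_k$, and choose uniformly among $A_1$ and the $A_j$ with $x_j=1$. For $k=3$ and $k=4$, these are the parameterizations in the appendix and in Pattern X of Klauer et al. (2015).

To verify this tree, write $|x|=\sum_jx_j$. The ratios $\eta_j/\eta_1$ are the means of the $x_j$ in the exponential family on $\{0,1\}^{k-1}$ with base weights $1/(1+|x|)$ and natural parameters $\log[\theta_j/(1-\theta_j)]$. For a minimal exponential family with finite support, the mean map is a bijection onto the interior of the convex hull of the support (Brown, 1986, chap. 3). Hence the tree is identified and, by compactness, represents (7). It has $(k+1)2^{k-2}$ branches. Exponential growth is unavoidable:

**Theorem 3:** For $k\ge3$, every identified binary tree that represents (7) has at least $(3/2)^{k-1}$ branches.

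**Proof of Theorem 3.** Put $d=k-1$, and let $F:[0,1]^S\to K$ be the polynomial map of the tree. Because $F$ is onto, $S\ge d$. Because it is injective on the open cube, invariance of domain gives $S=d$ and shows that the open cube is mapped into the relative interior of $K$. The boundary of $K$ is therefore covered by the images of the $2d$ facets of the cube.

The polytope $K$ also has $2d$ facets, namely $\eta_j=0$ and $\eta_j=\eta_1$ for $j\ge2$. For each facet $G$ of $K$, choose a facet $\Phi$ of the cube such that $F(\Phi)\cap G$ has positive $(d-1)$-dimensional volume. Because $F$ is Lipschitz, the equation of $G$ holds for $F(\boldsymbol\theta)$ on a subset of $\Phi$ of positive volume. It is polynomial in $\boldsymbol\theta$, so it holds throughout $\Phi$. Thus $F(\Phi)\subseteq G$.

Two facets of $K$ intersect in a set of volume zero, so they cannot receive the same $\Phi$. The assignment is therefore a bijection. The facets $\eta_j=0$ and $\eta_j=\eta_1$ are disjoint, so they correspond to opposite facets of the cube. After renaming and reflecting parameters, $\theta_j=0$ implies $\eta_j=0$, and $\theta_j=1$ implies $\eta_j=\eta_1$. At every corner $x\in\{0,1\}^d$, we obtain

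$$P(A_1)=\frac1{1+|x|}.$$

A subcube of $\{0,1\}^d$ sets each coordinate to 0 or 1 or leaves it free. There are $3^d$ subcubes. On a subcube with $a$ coordinates set to 1 and $l$ free coordinates, the alternating sum of $P(A_1)$ is

$$\sum_{i=0}^l\binom li\frac{(-1)^i}{1+a+i}=\int_0^1t^a(1-t)^l\,dt>0.$$

Hence every subcube has a branch whose alternating sum over it is not zero.

By (1), a branch probability restricted to the corners is a constant multiple of the indicator that certain coordinates take prescribed values. For its alternating sum to be non-zero, each prescribed coordinate must be either free in the subcube or set to the prescribed value. Each other coordinate must be set to either 0 or 1. This leaves two choices per coordinate, so one branch serves at most $2^d$ subcubes. At least $3^d/2^d$ branches are needed. ∎

**General linear inequalities.** Let $K$ now be any non-empty polytope of distributions on $k$ outcomes. A weaker form of the main result holds if the vertices have small denominators and $K$ is not too thin.

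**Theorem 4:** Let $s\ge k$, and let $K$ be defined by at most $s$ linear inequalities whose coefficients and constant terms are integers of absolute value at most $s$. Assume that

(a) the coordinates of each vertex have a common denominator of at most $s$, and

(b) there is a $\mathbf p$ such that $\mathbf p+(\boldsymbol\eta-\boldsymbol\eta')/s\in K$ for all distributions $\boldsymbol\eta,\boldsymbol\eta'$.

Then $K$ is represented by a tree with at most $\exp(C\log^5s)$ branches, where $C$ is an absolute constant.

The proof is in the appendix. Condition (a) cannot be dropped, even if each inequality merely compares the probabilities of two events. Consider $3n+2$ outcomes with probabilities $\varepsilon$, $t$, and $x_i,y_i,z_i$ for $i=1,\dots,n$, subject to

$$|x_i+y_i-t|\le\varepsilon,\qquad\Big|z_i-x_i-\sum_{l<i}z_l\Big|\le\varepsilon,\qquad i=1,\dots,n.\tag{8}$$

These are $4n$ inequalities of the form $P(E)\le P(E')$ for disjoint events $E$ and $E'$. Condition (b) holds with $s=6n+2$: Take $\varepsilon=1/2$ and all other probabilities equal to $1/s$. Each inequality then has slack at least $1/3$, and the perturbation in (b) changes the slack by at most $2/s\le1/4$.

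**Theorem 5:** Every tree that represents (8) has at least $(2^n-1)/(2n+1)$ branches, whatever its number of parameters and whatever real constants it uses.

The proof rests on least common multiples, as does a lower bound of Broder et al. (2000) for exactly min-wise independent families.

**Proof of Theorem 5.** For $w\in\{0,1\}^n$, require that $\varepsilon=0$, that $x_i=0$ if $w_i=0$, and that $y_i=0$ if $w_i=1$. Then (8) gives $x_i=w_it$ and $y_i=(1-w_i)t$. The partial sums $Z_i=z_1+\dots+z_i$ satisfy $Z_i=2Z_{i-1}+x_i$. Exactly one admissible distribution therefore has these zeros, and it has $t=1/q_w$, where

$$q_w=n+1+\sum_{i=1}^n2^{n-i}w_i.$$

The $q_w$ are $2^n$ consecutive integers, none larger than $2^{n+1}$.

Suppose that a binary tree with $L\le2^n$ branches represents (8); for larger $L$ there is nothing to prove. Choose parameter values that give the distribution just described, and replace by 0 every parameter that lies strictly between 0 and 1. By (1), branches of probability zero keep probability zero. The new distribution is admissible and has the required zeros, so it is the same distribution.

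Each branch probability now equals either 0 or its constant in (1). If $\mathbf c\in\mathbb R^L$ lists these constants, it follows that

$$1/q_w=\boldsymbol\alpha_w\cdot\mathbf c\qquad\text{for some }\boldsymbol\alpha_w\in\{0,1\}^L.$$

Choose a basis $\boldsymbol\alpha_{w^1},\dots,\boldsymbol\alpha_{w^\rho}$ of the span of these vectors, where $\rho\le L$. The matrix of the basis has a non-zero $\rho\times\rho$ minor $\delta$, and $|\delta|\le L^L$. By Cramer's rule, each $\delta\boldsymbol\alpha_w$ is an integer combination of the basis vectors. Hence $\delta/q_w$ is an integer combination of $1/q_{w^1},\dots,1/q_{w^\rho}$, and every $q_w$ divides

$$D=|\delta|\,q_{w^1}\cdots q_{w^\rho}\le(L2^{n+1})^L\le2^{(2n+1)L}.$$

Each of $1,\dots,2^n$ divides some $q_w$ and thus divides $D$. The least common multiple of $1,\dots,M$ is at least $2^{M-1}$ (Farhi, 2009). Therefore $(2n+1)L\ge2^n-1$. ∎

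**Orders that link several nodes.** Theorem 5 also shows that the main result does not extend to arbitrary partial orders on product-multinomial probabilities. Write $\boldsymbol\eta$ for the distribution in (8). For each inequality $P(E)\le P(E')$, introduce two further multinomial distributions, $(\alpha_0,(\alpha_j)_{j\in E})$ and $(\beta_0,(\beta_j)_{j\in E'})$. Replace the inequality by

$$\alpha_j\ge\eta_j\ \ (j\in E),\qquad\eta_j\ge\beta_j\ \ (j\in E'),\qquad\alpha_0\ge\beta_0.$$

These relations imply $P(E)\le1-\alpha_0\le1-\beta_0\le P(E')$. Conversely, if $P(E)\le P(E')$, they are met by taking $\alpha_j=\eta_j$ and $\beta_j=\eta_j$. Together they form a partial order on $O(n^2)$ probabilities. In any equivalent unconstrained model, the tree for $\boldsymbol\eta$ represents (8) and so has at least $(2^n-1)/(2n+1)$ branches.

## Application: Modal Confidence Levels in the 2HTM

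Suppose that each old/new judgment is rated on a scale with $k$ levels. We require the highest level to be modal in the detect states, and the lowest level to be modal after either guess. Each of these constraints has the form (7).

For this order, Lemma 1 leads to a much smaller tree than the general construction, and no random permutations are needed. Start again with a root labeled $\lambda_1,\dots,\lambda_k$. Link 1 ends in $A_1$. Below link $m\ge2$, use variables $a_2,\dots,a_m\in\{2,\dots,k\}$ and $b_2,\dots,b_k\in\{2,\dots,m\}$. Choose $r\in[m]$ uniformly. If $r=1$, end in $A_1$. Otherwise inspect $j=a_r$ and $b_j$, and end in $A_j$ if $b_j=r$ and in $A_1$ if not.

At fixed values of the variables, an outcome $A_j$ with $j\ge2$ is reached only from position $b_j$. Hence $P(A_j)\le1/m\le P(A_1)$ within the subtree. If $a_2,\dots,a_m$ are distinct and $b_{a_r}=r$, the outcome index is uniform on $\{1,a_2,\dots,a_m\}$. The weights in the proof of Theorem 2 now show that the tree represents (7). Its number of branches is

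$$\sum_{m=1}^k\left[1+(k-1)(m-1)^2\right]=k+\frac{k(k-1)^2(2k-1)}6.$$

Table 1 compares the sizes. Each branch of the 2HTM ends in one of six confidence nodes, so substitution gives a complete model with six times as many branches as the subtree.

**Table 1.** *Numbers of Branches for the Modal Order*

| $k$ | Vertex representation | Lower bound for identified trees | Present tree |
|---|---|---|---|
| 11 | 6,144 | 58 | 3,861 |
| 21 | 11,534,336 | 3,326 | 57,421 |
| 51 | $2.9\times10^{16}$ | $6.3\times10^{8}$ | 2,146,301 |
| 101 | $6.5\times10^{31}$ | $4.0\times10^{17}$ | 33,835,101 |

## Discussion

Klauer et al. (2015) showed that a linear order on multinomial probabilities can be absorbed into an MPT model with a polynomial increase in size. Theorems 1 and 2 establish this for every partial order. The equivalence is exact and includes distributions with ties and zeros. Theorem 5 shows that the property is not shared by all short systems of linear inequalities, nor by all partial orders across several nodes.

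The results also bear on the search for non-redundant parameterizations. For the modal order, both small trees and identified trees exist, but by Theorem 3 no family of trees has both properties. Redundancy does not affect the maximized likelihood, the set of best-fitting distributions, or the parametric bootstrap of $G^2$, because these depend only on the set that is represented. It does prevent unique estimates of the auxiliary parameters and the direct use of methods that need a non-singular Fisher information matrix.

The general construction is a structural result and is too large for routine data analysis. For linear orders, the original tree remains preferable. Three questions are left open. The first is the best exponent in Theorem 1, which lies between 2 and 10. The second is whether the permutations of Lemma 2 can be constructed deterministically in polynomial time. The third is whether polynomial size is possible with only $k-1$ parameters if identifiability is not required.

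## Appendix

We prove Theorem 4. The proof uses assignment testers, also called probabilistically checkable proofs of proximity, in the following form (Dinur, 2007, with a step supplied by Goldreich & Meir, 2007).

*There are constants $q$ and $\gamma>0$ with the following property. For every satisfiable Boolean circuit of size $M$, there is a list of $M^{O(1)}$ tests, each inspecting at most $q$ bits of the input $c$ and of an auxiliary string $y$. If the circuit accepts $c$, then some $y$ passes all tests. For all $c$ and $y$, the fraction of failed tests is at least $\gamma\delta(c)$, where $\delta(c)$ is the fraction of bits in which $c$ differs from a nearest accepted input.*

We combine this with the standard decoding of polynomials along random lines (Beaver & Feigenbaum, 1990).

**Encoding.** For $m\le s$, call a list $z\in[k]^m$ *admissible* if its vector $\mathbf v(z)$ of relative frequencies lies in $K$. By (a), every vertex is of this form. Fix an $m$ for which admissible lists exist.

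Let $n=\lceil\log_2s\rceil$ and $b=n+1$, and let $\mathbb F$ be the field with $2^b$ elements. Identify the outcomes with distinct elements of $\mathbb F$, and the positions $1,\dots,m$ with distinct points of $\{0,1\}^n\subset\mathbb F^n$. Take the multilinear polynomial that equals $z_r$ at position $r$ and zero elsewhere on $\{0,1\}^n$. Let $E(z)$ be its table of values on $\mathbb F^n$, written as a string of $\ell=b2^{bn}$ bits. Note that $\ell\ge s$ and $\log\ell=O(n^2)$.

A circuit of size $\ell^{O(1)}$ decides whether a string $c$ equals $E(z)$ for an admissible $z$. It reads off $z$, checks the inequalities, and recomputes the table. We use the tests associated with this circuit.

**Decoding.** To decode position $r$ from $c$, choose $\omega\in\mathbb F^n$ uniformly. Inspect the entries at $r+t\omega$ for $b$ fixed distinct non-zero values of $t$. Interpolate a polynomial in $t$ of degree at most $n$, and evaluate it at $t=0$. If $c=E(z)$, the result is always $z_r$.

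Put $\delta_0=1/(4b^2)$. If $c$ differs from $E(z)$ in a fraction of at most $\delta_0$ of its bits, then a fraction of at most $b\delta_0$ of its entries is wrong. Each inspected point is uniform, so decoding errs with probability at most $b^2\delta_0=1/4$. By Hoeffding's inequality, the most frequent result of $R$ independent decodings errs with probability at most $e^{-R/8}$. Choose $R=O(n^3)$ such that

$$e^{-R/8}\le\frac\gamma{s\ell}\qquad\text{and}\qquad e^{-\gamma\delta_0R}\le\frac1s.$$

**The procedure.** The variables are the bits of $c$ and $y$. Run $R$ tests, chosen independently and uniformly. If any fails, draw the outcome from $\mathbf p$. Otherwise choose $r\in[m]$ uniformly, decode it $R$ times, and end in the most frequent result. Ties are broken by a fixed rule, and a result that names no outcome is replaced by $A_1$.

Each test and each decoding multiplies the number of branches by at most $\ell^{O(1)}$. The unfolded tree therefore has $\ell^{O(R)}=\exp(O(n^5))$ branches.

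**The constraints hold.** Fix $c$ and $y$. Let $\varphi$ be the probability that some test fails, and let $\boldsymbol\eta$ be the outcome distribution of the decoding stage. The overall outcome distribution is $\mathbf f=\varphi\mathbf p+(1-\varphi)\boldsymbol\eta$. By (b) and convexity, $\mathbf p+\tau(\boldsymbol\eta'-\boldsymbol\eta'')\in K$ for all distributions $\boldsymbol\eta',\boldsymbol\eta''$ and all $0\le\tau\le1/s$. There are three cases.

If $\delta(c)=0$, then $\boldsymbol\eta=\mathbf v(z)$ for an admissible $z$, and $\mathbf f\in K$ by convexity.

If $0<\delta(c)\le\delta_0$, let $E(z)$ be a nearest accepted input. At least one bit differs, so $\varphi\ge\gamma/\ell$. The decoded outcome differs from $z_r$ with some probability $\epsilon\le e^{-R/8}$. Hence $\boldsymbol\eta-\mathbf v(z)=\epsilon(\boldsymbol\eta'-\boldsymbol\eta'')$ for two distributions $\boldsymbol\eta',\boldsymbol\eta''$. With $\tau=(1-\varphi)\epsilon/\varphi\le1/s$, we obtain

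$$\mathbf f=(1-\varphi)\mathbf v(z)+\varphi\left[\mathbf p+\tau(\boldsymbol\eta'-\boldsymbol\eta'')\right]\in K.$$

If $\delta(c)>\delta_0$, then $1-\varphi\le e^{-\gamma\delta_0R}\le1/s$, and $\mathbf f=\mathbf p+(1-\varphi)(\boldsymbol\eta-\mathbf p)\in K$.

By Lemma 1, all outcome distributions of the unfolded tree lie in $K$.

**Every member of $K$ is attained.** For admissible $z$, take $c=E(z)$ and a string $y$ that passes all tests. Then $\mathbf f=\mathbf v(z)$. Now attach $k$ copies of the tree for each relevant $m\le s$ to a root with free link probabilities, giving each copy its own parameters. By Carathéodory's theorem, every member of $K$ is a mixture of at most $k$ vertices. The resulting tree therefore represents $K$, and it has at most $ks\exp(O(n^5))=\exp(O(\log^5s))$ branches. ∎
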